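# Normals to the Domain of a Compactly Indexed Supremum via Null Sets in Banach Spaces with Property (C)

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $f$ be the supremum of proper lower semicontinuous convex functions $f_t$ on a Banach space, indexed by a compact Hausdorff space $T$ and upper semicontinuous in the index. We ask whether the normal cone to $\operatorname{dom}f$ can be recovered from the sets of points at which $f_t$ is finite for almost every $t$, with respect to Radon measures on $T$. We prove that it can whenever the space has Corson's property (C), in particular when it is separable or reflexive. Consequently, in such spaces the exact formula for the $\varepsilon$-subdifferential of a finite maximum extends to these families, with integrals in place of weighted sums. It needs no closure, no qualification condition and no term involving $\operatorname{dom}f$. For uncountable $T$, either formula holds for all such families on $\ell_2(X)$ if and only if $X$ has property (C). Under property (C), we also determine exactly when countable subfamilies, or countable weighted sums, can replace the measures in the description of the normal cone.

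## 1 Introduction

Many convex functions arise as pointwise suprema, and the computation of their subdifferentials from the data goes back to Valadier [23], Levin [12], Brøndsted [2], and Ioffe and Levin [11], among others. At a point where the supremum is continuous, only the almost active functions matter. At other points the effective domain also contributes, and much of the recent literature is concerned with describing this contribution.

To be specific, let $f:=\sup_{t\in T}f_t$, where the $f_t$'s belong to the class $\Gamma_0(X)$ of proper convex lower semicontinuous (lsc) functions on a locally convex space $X$. The general formula of Hantoute, López and Zălinescu [10] for $\partial f(x)$ contains normal cones to finite-dimensional sections of $\operatorname{dom}f$. Correa, Hantoute and López [4] eliminated these cones in the *compact setting*:

$$T\text{ is compact Hausdorff, and } t\mapsto f_t(z)\text{ is upper semicontinuous (usc) for every } z\in X.\tag{1}$$

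For arbitrary index sets, Hantoute and López [9] replaced the cones by finite maxima and finite weighted sums, and Caro and Hantoute [3] by weighted $\varepsilon$-subdifferentials of the individual functions. These general formulas, like those of Pérez-Aros [16], require weak$^*$ closures.

For a finite family no closure is needed. If $\varphi_\lambda:=\sum_{k=1}^n\lambda_kf_k$, with $\lambda$ in the canonical simplex $\Delta_n$ and with the convention $0(+\infty)=+\infty$, then ([24, Corollary 2.8.11], [9, Lemma 11])

$$\partial_\varepsilon f(x)=\bigcup_{\lambda\in\Delta_n}\partial_{\varepsilon+\varphi_\lambda(x)-f(x)}\varphi_\lambda(x).\tag{2}$$

It is observed in [9] that the minimax proof of (2) does not pass to infinite families. For sequences, Hantoute, Kruger and López [8, Proposition 3.1] obtain an exact minimax formula by adjoining the function $\limsup_kf_k$ to the data.

Under (1), the natural substitute for $\Delta_n$ is the set $\mathcal P(T)$ of Radon probability measures, as in the integral formulas of [11] for continuous functions. However, the minimax theorem then applies only on $\operatorname{dom}f$, and the indicator function of $\operatorname{dom}f$ remains in the result. The reason is that a finite sum detects every infinite value, whereas an integral against $\nu\in\mathcal P(T)$ ignores those taken on a null set. This leads us to the *almost everywhere domains*

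$$D_\nu:=\{z\in X:\ f_t(z)<+\infty\ \text{ for }\nu\text{-almost every }t\}.\tag{3}$$

Each $D_\nu$ contains $\operatorname{dom}f$, and all these inclusions can be strict, even in $\mathbb R^2$. We ask whether every normal to $\operatorname{dom}f$ is nevertheless a normal to some $D_\nu$.

The answer depends on the space. A Banach space has *Corson's property (C)* if every family of closed convex subsets with empty intersection has a countable subfamily with empty intersection. Assuming (1) and property (C), we prove that every closed convex set which misses $\operatorname{dom}f$ also misses some $D_\nu$. It follows that, for $x\in\operatorname{dom}f$ and $\varepsilon\ge0$,

$$\mathrm N_{\operatorname{dom}f}(x)=\bigcup_{\nu\in\mathcal P(T)}\mathrm N_{D_\nu}(x)\tag{4}$$

and

$$\partial_\varepsilon f(x)=\bigcup_{\nu\in\mathcal P(T),\ \lambda\in\Delta(\nu)}\partial_{\varepsilon+\varphi_{\nu,\lambda}(x)-f(x)}\varphi_{\nu,\lambda}(x).\tag{5}$$

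Here $\Delta(\nu)$ is the set of bounded Borel probability densities with respect to $\nu$, and

$$\varphi_{\nu,\lambda}(z):=\int_T\lambda(t)f_t(z)\,d\nu(t),$$

with the same convention $0(+\infty)=+\infty$ as in (2).

Conversely, if $T$ is uncountable and $X$ lacks property (C), then both formulas fail for some family on $\ell_2(X)$. They can also fail in $\ell_\infty$. Completeness matters too: (4) can fail in a separable inner product space.

The countable reductions in [9, Propositions 3 and 9] suggest asking whether measures are really needed. Consider the two simpler formulas

$$\mathrm N_{\operatorname{dom}f}(x)=\bigcup_{J}\mathrm N_{\bigcap_{t\in J}\operatorname{dom}f_t}(x),\tag{6}$$

$$\mathrm N_{\operatorname{dom}f}(x)=\bigcup_{J,\ \lambda}\mathrm N_{\operatorname{dom}\left(\sum_{t\in J}\lambda_tf_t^+\right)}(x),\tag{7}$$

where $J$ runs over the non-empty countable subsets of $T$, and $\lambda$ over the summable families of positive weights on $J$. Let $X$ have property (C). We show that (6) holds for all families satisfying (1) exactly when $X$ is finite-dimensional or $T$ is scattered. Likewise, (7) holds for all of them exactly when $X$ is reflexive or $T$ is scattered.

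Section 2 fixes the notation. Section 3 contains the main result, Theorem 3, from which (4) and (5) are derived in Corollary 4 and Theorem 5. In Sect. 4, Theorem 6 gives the converse and Theorem 7 deals with (6) and (7). Three technical lemmas are proved in the Appendix.

## 2 Notation and Preliminary Results

Unless otherwise stated, $X$ is a real Banach space with dual $X^*$. The zero vector is $\theta$, and $B(y,r)$ is the closed ball with center $y$ and radius $r$. We write $\ell_2(X)$ for the space of square summable sequences in $X$, $\operatorname{cl}$ for the closure, and $\operatorname{co}$ for the convex hull.

Given $g:X\to[-\infty,+\infty]$, we put $[g\le c]:=\{z:g(z)\le c\}$ and $g^+:=\max\{g,0\}$. If $g(x)\in\mathbb R$ and $\varepsilon\ge0$, then

$$\partial_\varepsilon g(x):=\{x^*\in X^*:\ g(z)\ge g(x)+\langle x^*,z-x\rangle-\varepsilon\ \text{ for all }z\in X\};$$

in all other cases this set is empty. The indicator function of $A\subset X$ is $\mathrm I_A$, and $\mathrm N_A(x):=\partial_0\mathrm I_A(x)$. An integral equals $+\infty$ whenever the integral of the positive part does.

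The set $\mathcal P(T)$ is weak$^*$ compact and convex, and $\mu\mapsto\int u\,d\mu$ is usc on it for every bounded usc function $u$ on $T$. We use the minimax theorem in the following form [24, Theorem 2.10.2]. Let $P$ be a non-empty compact convex subset of a locally convex space, and let $D$ be a non-empty convex set. If $h:P\times D\to\mathbb R$ is concave and usc in the first variable and convex in the second, then

$$\max_P\inf_Dh=\inf_D\max_Ph.\tag{8}$$

Under (1), the sets $\{t:f_t(z)=+\infty\}$ are closed. Moreover, $\operatorname{dom}f=\bigcap_t\operatorname{dom}f_t$, because a real-valued usc function on $T$ is bounded above. The sets $D_\nu$ are convex, though in general not closed, and

$$D_\nu=\bigcap_{k\ge1}D_{\nu_k}\qquad\text{for }\nu=\sum_{k\ge1}2^{-k}\nu_k.\tag{9}$$

Property (C) was introduced by Corson [5] and studied by Pol [17]. It holds in every weakly Lindelöf Banach space. This class includes the weakly compactly generated spaces [22], and hence the separable and the reflexive ones.

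A non-empty family $\mathcal A$ of non-empty convex sets will be called a *$\sigma$-base* if every countable intersection of its members contains a member. Thus $X$ has property (C) if and only if $\bigcap_{A\in\mathcal A}\operatorname{cl}A\ne\emptyset$ for every $\sigma$-base $\mathcal A$ in $X$. A convex set $Q$ is *essential* (for $\mathcal A$) if it meets every member of $\mathcal A$. The following facts are immediate.

- **(E1)** If $Q$ is essential, then the sets $Q\cap A$, $A\in\mathcal A$, are essential and form a $\sigma$-base.
- **(E2)** If an essential set $Q$ is covered by countably many convex sets $Q_k$, then some $Q\cap Q_k$ is essential.

Finally, $T$ is *scattered* if each of its non-empty subsets has a relatively isolated point. On a scattered compact space, every Radon measure is concentrated on a countable set [19]. A non-scattered compact space can be mapped continuously onto $[0,1]$ [15].

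## 3 The Compact Setting under Property (C)

Throughout this section, $\{f_t,\ t\in T\}\subset\Gamma_0(X)$ is a non-empty family satisfying (1), and $f:=\sup_tf_t$. We begin with two lemmas valid in every Banach space.

The first is a one-sided relative of Namioka's joint continuity theorem [13]. Its proof follows the usual game argument (cf. [20]).

**Lemma 1** *Let $t\in T$, and let $E\subset\operatorname{epi}f_t$ be non-empty and closed. There are a non-empty relatively open set $O\subset E$ and a neighborhood $U$ of $t$ such that*

$$f_s(z)\le\rho+1\quad\text{for all }(z,\rho)\in O\text{ and }s\in U.$$

*Proof* Suppose not, and put $O_0:=E$ and $U_0:=T$. Given $O_{n-1}$ and $U_{n-1}$, pick $(z_n,\rho_n)\in O_{n-1}$. By (1), there is a closed neighborhood $U_n\subset U_{n-1}$ of $t$ such that $f_s(z_n)<\rho_n+\frac12$ for all $s\in U_n$.

By our assumption, there is $s_n\in U_n$ such that $f_{s_n}(z)>\rho+1$ at some point $(z,\rho)$ of $O_{n-1}$. Since $f_{s_n}$ is lsc, this inequality holds on the closure of a non-empty relatively open set $O_n\subset E$ with $\operatorname{cl}O_n\subset O_{n-1}$ and diameter at most $1/n$.

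By completeness, $(z_n,\rho_n)$ converges to a point $(z,\rho)\in\bigcap_n\operatorname{cl}O_n$. Let $s$ be a cluster point of $(s_n)_n$. Since $f_{s_n}(z)>\rho+1$ for all $n$, (1) gives $f_s(z)\ge\rho+1$. On the other hand, $s\in\bigcap_nU_n$, so

$$f_s(z)\le\liminf_nf_s(z_n)\le\rho+\tfrac12,$$

a contradiction. ∎

The second lemma produces convex means in the spirit of Pták's combinatorial lemma [18].

**Lemma 2** *Let $Q\subset X$ be a convex set meeting every $D_\nu$, and let $0<\eta<1$. There are $z\in Q$ and $M\in\mathbb N$ such that*

$$z\in(1-\eta)\,(Q\cap[f_t\le M])+\eta\,Q\quad\text{for all }t\in T.$$

*Proof* Write $V_k(y):=\{t:f_t(y)\ge k\}$. For each $\mu\in\mathcal P(T)$, a point $y\in Q\cap D_\mu$ satisfies $\mu(V_k(y))<\eta$ for some $k$. This inequality persists in a neighborhood of $\mu$, because $V_k(y)$ is closed. By compactness, there are $y_1,\dots,y_n\in Q$ and $M\in\mathbb N$ such that

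$$\min_{l\le n}\mu(V_M(y_l))<\eta\quad\text{for all }\mu\in\mathcal P(T).$$

The vectors $(\mathbf 1_{V_M(y_l)}(t))_{l\le n}$, $t\in T$, form a finite set. The minimax theorem for the corresponding matrix game provides $a\in\Delta_n$ with $\sum_la_l\mathbf 1_{V_M(y_l)}(t)<\eta$ for all $t$. Put $z:=\sum_la_ly_l$.

Given $t$, the points $y_l$ with $f_t(y_l)<M$ carry a total weight $b>1-\eta$. Let $u\in Q\cap[f_t\le M]$ be their convex combination with coefficients $a_l/b$. Then $(z-(1-\eta)u)/\eta$ is a convex combination of the $y_l$'s, and so it belongs to $Q$. ∎

We can now state the main result.

**Theorem 3** *Assume (1), and let $X$ have property (C). If $B\subset X\setminus\operatorname{dom}f$ is a countable union of closed convex sets, then there is $\nu\in\mathcal P(T)$ such that*

$$\nu\{t\in T:\ f_t(z)=+\infty\}>0\quad\text{for every }z\in B.$$

**Remark 1** Convexity cannot be dropped here. Let $T$ be the unit circle of $\mathbb R^2$. Put $f_t(z):=-\log(1-\langle t,z\rangle)$ on the closed unit disc and $f_t(z):=+\infty$ elsewhere. Then $\operatorname{dom}f$ is the open disc, while every $D_\nu$ contains all but countably many points of the circle.

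The idea of the proof is as follows. Lemma 2 gives points which, for each $t$, lie in a fixed sublevel set of $f_t$ apart from a portion of small weight. Lemma 1 gives points which can absorb such a portion, locally in $t$. Property (C) allows us to achieve both things with the same points.

*Proof of Theorem 3* By (9), we may assume that $B$ is closed and convex. Suppose that $L_\nu:=B\cap D_\nu$ is non-empty for every $\nu$. By (9), the sets $L_\nu$ form a $\sigma$-base, to which the word "essential" will refer. For an essential set $Q$, property (C) and (E1) show that

$$K(Q):=\bigcap_\nu\operatorname{cl}(Q\cap L_\nu)$$

is a non-empty closed convex subset of $B$.

For each $k\in\mathbb N$, the sets $B\cap[f_t\le k]$, $t\in T$, have empty intersection. Hence property (C) also gives a countable set $J\subset T$ with

$$\sup_{t\in J}f_t(z)=+\infty\quad\text{for all }z\in B.\tag{10}$$

*Step 1: a finite cover of $T$.* For $t\in T$, consider the closed convex set

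$$E_t:=\bigcap_\nu\operatorname{cl}\big(\operatorname{epi}f_t\cap(L_\nu\times\mathbb R)\big)\subset\operatorname{epi}f_t.$$

Directly from the definitions,

$$Q\subset[f_t\le c]\text{ essential}\quad\Longrightarrow\quad K(Q)\times\{c\}\subset E_t.\tag{11}$$

The set $\operatorname{dom}f_t$ contains $L_{\delta_t}$, where $\delta_t$ is the Dirac measure, so it is essential. By (E2), some $[f_t\le c]$ is essential. Thus $E_t\neq\emptyset$ by (11).

We apply Lemma 1 to each $E_t$ and use the compactness of $T$. This gives indices $t_1,\dots,t_N$, sets $U_1,\dots,U_N$ covering $T$, points $(q_i,\rho_i)\in E_{t_i}$, radii $r_i>0$ and a constant $M_0$ such that

$$(z,\rho)\in E_{t_i},\quad\|z-q_i\|\le2r_i,\quad|\rho-\rho_i|\le2r_i\quad\Longrightarrow\quad\sup_{s\in U_i}f_s(z)\le M_0.\tag{12}$$

*Step 2: absorption.* Since $(q_i,\rho_i)\in E_{t_i}$, the set $B(q_i,r_i)\cap[f_{t_i}\le\rho_i+r_i]$ is essential. The increasing convex sets

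$$G_c:=B(\theta,c)\cap\bigcap_{j\le N}[f_{t_j}\le c],\qquad c\in\mathbb N,$$

cover $L_{\nu_0}$, where $\nu_0:=\frac1N\sum_j\delta_{t_j}$. By (E1) and (E2), we can therefore fix $c$ so large that all the sets

$$Q_i:=B(q_i,r_i)\cap[f_{t_i}\le\rho_i+r_i]\cap G_c,\qquad i\le N,$$

are essential. Put $K_i:=K(Q_i)$ and $W:=\operatorname{co}(K_1\cup\dots\cup K_N)$.

If $u\in K_i$ and $w\in W$, then (11) and the convexity of $E_{t_i}$ show that $(u,\rho_i+r_i)$ and $(w,c)$ belong to $E_{t_i}$. Moreover, $\|u-q_i\|\le r_i$ and $\|w-u\|\le2c$. Choose $\gamma\in\,]0,1[$ such that $2c\gamma\le r_i$ and $\gamma|c-\rho_i-r_i|\le r_i$ for all $i$. Applying (12) to $(1-\gamma)(u,\rho_i+r_i)+\gamma(w,c)$, we obtain

$$f_s((1-\gamma)u+\gamma w)\le M_0\quad\text{for all }s\in U_i,\ u\in K_i,\ w\in W.\tag{13}$$

Define $\eta\in\,]0,1[$ by the equation

$$\gamma=\frac{\eta}{\eta+(1-\eta)/N}.\tag{14}$$

*Step 3: convex means inside $K_i$.* Fix $i\le N$. For $\nu\in\mathcal P(T)$ and $M\in\mathbb N$, let $H_{\nu,M}$ be the convex set of all $(z,(u_t,w_t)_{t\in J})\in X\times(X\times X)^J$ such that

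$$u_t,w_t\in Q_i\cap L_\nu,\qquad f_t(u_t)\le M,\qquad z=(1-\eta)u_t+\eta w_t\qquad(t\in J).$$

For each $\nu$, Lemma 2 applied to $Q_i\cap L_\nu$ shows that $H_{\nu,M}\ne\emptyset$ for some $M$.

In fact, a single value $M_i$ works for all $\nu$. Otherwise, choose $\nu_M$ with $H_{\nu_M,M}=\emptyset$ for each $M\ge1$, and put $\nu:=\sum_M2^{-M}\nu_M$. By (9), all the sets $H_{\nu,M}$ would then be empty.

So the sets $H_{\nu,M_i}$, $\nu\in\mathcal P(T)$, form a $\sigma$-base in a countable power of $X$. By Lemma 8(i), their closures in the product topology have a common point. Since each $f_t$ is lsc, this point provides $z_i\in X$ and $u_{i,t},w_{i,t}\in K_i$ such that

$$z_i=(1-\eta)u_{i,t}+\eta w_{i,t},\qquad f_t(u_{i,t})\le M_i\qquad(t\in J).\tag{15}$$

*Step 4: conclusion.* Put $z:=\frac1N\sum_jz_j\in B$. Given $t\in J$, choose $i$ with $t\in U_i$, and let $w:=\frac1N\sum_jw_{j,t}\in W$. By (14) and (15),

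$$z=\Big(\eta+\frac{1-\eta}N\Big)\big((1-\gamma)u_{i,t}+\gamma w\big)+\frac{1-\eta}N\sum_{j\ne i}u_{j,t}.$$

This is a convex combination. Hence (13) and (15) yield $f_t(z)\le\max\{M_0,M_1,\dots,M_N\}$. The bound does not depend on $t\in J$, which contradicts (10). ∎

**Corollary 4** *Assume (1), and let $X$ have property (C). Then (4) holds for every $x\in\operatorname{dom}f$. If $X$ is separable, there is a single $\nu\in\mathcal P(T)$ with*

$$\operatorname{dom}f\subset D_\nu\subset\operatorname{cl}(\operatorname{dom}f),$$

*so that $\mathrm N_{\operatorname{dom}f}(x)=\mathrm N_{D_\nu}(x)$ for all $x\in\operatorname{dom}f$.*

*Proof* The inclusion "$\supset$" in (4) follows from $\operatorname{dom}f\subset D_\nu$. If $u^*\in\mathrm N_{\operatorname{dom}f}(x)$, we apply Theorem 3 to

$$B:=\bigcup_{k\ge1}\{z:\langle u^*,z-x\rangle\ge1/k\}.$$

We obtain $\nu$ with $B\cap D_\nu=\emptyset$, that is, $u^*\in\mathrm N_{D_\nu}(x)$. If $X$ is separable, we take instead $B:=X\setminus\operatorname{cl}(\operatorname{dom}f)$, which is a countable union of closed balls. ∎

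Theorem 3 supplies the step that is missing from the minimax proof of (2) when $T$ is uncountable.

**Theorem 5** *Assume (1), and let $X$ have property (C). Then (5) holds for every $x\in\operatorname{dom}f$ and $\varepsilon\ge0$. In particular, with $T(x):=\{t:f_t(x)=f(x)\}$,*

$$\partial f(x)=\bigcup\{\partial\varphi_{\nu,\lambda}(x):\ \nu\in\mathcal P(T),\ \lambda\in\Delta(\nu),\ \lambda=0\text{ outside }T(x)\}.\tag{16}$$

*Proof* We always have $\varphi_{\nu,\lambda}\le f$. Hence $x^*$ belongs to the set indexed by $(\nu,\lambda)$ in (5) if and only if

$$\varphi_{\nu,\lambda}(z)\ge f(x)+\langle x^*,z-x\rangle-\varepsilon\quad\text{for all }z\in X,\tag{17}$$

and the inclusion "$\supset$" follows.

Conversely, take $x^*\in\partial_\varepsilon f(x)$. Replacing each $f_t$ by $f_t-x^*$, we may assume that $x^*=\theta$. Then $f\ge\alpha:=f(x)-\varepsilon$. For $k\ge1$, put

$$h_k(\mu,z):=\int_T\max\{f_t(z),-k\}\,d\mu(t).$$

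On $\mathcal P(T)\times\operatorname{dom}f$, the function $h_k$ is finite and satisfies the hypotheses of (8). Therefore the compact sets

$$\{\mu\in\mathcal P(T):\ h_k(\mu,z)\ge\alpha\ \text{ for all }z\in\operatorname{dom}f\}$$

are non-empty. They decrease with $k$, so they contain a common element $\mu$.

The sets $B_k:=\{z\in X:h_k(\mu,z)\le\alpha-1/k\}$ are convex, closed by Fatou's lemma, and disjoint from $\operatorname{dom}f$. By Theorem 3, there is $\nu'\in\mathcal P(T)$ such that $D_{\nu'}$ misses every $B_k$. Put $\nu:=(\mu+\nu')/2$, and let $\lambda:T\to[0,2]$ be a Borel density of $\mu$ with respect to $\nu$.

Suppose that $\varphi_{\nu,\lambda}(z)<+\infty$. The convention $0(+\infty)=+\infty$ forces $z\in D_\nu\subset D_{\nu'}$, so $h_k(\mu,z)>\alpha-1/k$ for all $k$. Also $\int f_t^+(z)\,d\mu(t)<+\infty$, and monotone convergence gives

$$\varphi_{\nu,\lambda}(z)=\int_Tf_t(z)\,d\mu(t)=\lim_kh_k(\mu,z)\ge\alpha.$$

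This proves (17), and hence (5).

If $\varepsilon=0$, then (17) at $z=x$ shows that $\lambda$ vanishes $\nu$-almost everywhere outside $T(x)$. Modifying $\lambda$ on a null set, we obtain (16). ∎

**Remark 2** If $T$ is countable, a measure $\nu$ charging every point satisfies $D_\nu=\operatorname{dom}f$. In that case (4) and (5) hold in every Banach space, by the same proofs.

## 4 Sharpness of the Formulas

We say that a formula is *valid for $(X,T)$* if it holds for every family $\{f_t,\ t\in T\}\subset\Gamma_0(X)$ satisfying (1), every $x\in\operatorname{dom}f$ and, in the case of (5), every $\varepsilon\ge0$.

We first examine the role of property (C).

**Theorem 6** *Let $X$ be a Banach space and let $T$ be an uncountable compact Hausdorff space. The following assertions are equivalent:*

1. *$X$ has property (C).*
2. *Formula (4) is valid for $(\ell_2(X),T)$.*
3. *Formula (5) is valid for $(\ell_2(X),T)$.*

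*Proof* Put $Z:=\ell_2(X)$. If $X$ has property (C), then so does $Z$ by Lemma 8(ii), and Corollary 4 and Theorem 5 apply.

Assume that $X$ lacks property (C). For each $k\ge1$, take the families $(z^k_\alpha)_{\alpha<\omega_1}$ and $(\phi^k_\alpha)_{\alpha<\omega_1}$ given by Lemma 9 for $\delta=2^{-k}$. Define $w_\alpha\in Z$ and $\psi^k_\alpha\in Z^*$ by

$$w_\alpha:=(2^{-k}z^k_\alpha)_{k\ge1},\qquad\psi_\alpha^k(w):=2^k\phi^k_\alpha(w(k)).$$

Then

$$\|w_\beta\|\le1,\qquad\|\psi^k_\alpha\|\le2^k,\qquad|\psi^k_\alpha(w_\beta)-\mathbf 1_{\{\beta\ge\alpha\}}|\le2^{-k}.\tag{18}$$

Let $B_0:=\operatorname{co}(\{\theta\}\cup\{w_\beta:\beta<\omega_1\})$ and $B:=\operatorname{cl}B_0$. By (18), we have $|\psi^k_\alpha-\psi^l_\alpha|\le2^{-k}+2^{-l}$ on $B_0$, and hence on $B$. So $\tau_\alpha:=\lim_k\psi^k_\alpha$ exists on $B$, where it is affine and satisfies $|\tau_\alpha-\psi_\alpha^k|\le2^{-k}$. Since $\|\psi^k_\alpha\|\le 2^k$, the family $(\tau_\alpha)_\alpha$ is equicontinuous on $B$.

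Put $\sigma_\alpha:=\tau_0-\tau_\alpha$. For $w=\sum_\beta p_\beta w_\beta\in B_0$, with $p_\beta\ge0$ and $\sum_\beta p_\beta\le1$, we have

$$\sigma_\alpha(w)=\sum_{\beta<\alpha}p_\beta,\qquad\|w\|\le\tau_0(w)\le1.$$

The last two inequalities extend to $B$. Moreover, for $w\in B$, the function $\alpha\mapsto\sigma_\alpha(w)$ is the uniform limit of a sequence of functions of the above form. It is therefore non-decreasing, zero at $0$, continuous at limit ordinals, and eventually equal to $\tau_0(w)$.

Consider the closed convex sets

$$C_\alpha:=\{w\in B:\ \sigma_{\alpha+1}(w)\le2\sigma_\alpha(w)\},\qquad\alpha<\omega_1.$$

Each $C_\alpha$ contains $\theta$ and all the $w_\beta$ with $\beta\ne\alpha$. We claim that, for $w\in B\setminus\{\theta\}$, the set $F(w):=\{\alpha:w\notin C_\alpha\}$ is non-empty and finite.

Since $\tau_0(w)>0$, there is a least ordinal at which $\sigma_\cdot(w)$ is positive. By continuity it is a successor $\alpha_0+1$, and $\alpha_0$ is the least element of $F(w)$. If $\alpha<\alpha'$ belong to $F(w)$, then $\sigma_{\alpha'+1}(w)>2\sigma_{\alpha+1}(w)$. These values lie in $[\sigma_{\alpha_0+1}(w),1]$, so $F(w)$ is finite.

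Choose distinct points $t_\alpha\in T$, $\alpha<\omega_1$. Put $f_{t_\alpha}:=\mathrm I_{C_\alpha}$, and $f_t:=\mathrm I_B$ for the remaining indices. The set $\{t:f_t(w)=+\infty\}$ is finite if $w\in B$ and equals $T$ otherwise. Thus (1) holds. By the claim, $f=\mathrm I_{\{\theta\}}$, and so $\partial f(\theta)=\mathrm N_{\operatorname{dom}f}(\theta)=Z^*$.

Every $\nu\in\mathcal P(T)$ satisfies $\nu(\{t_\beta\})=0$ for some $\beta$, and then $w_\beta\in D_\nu$. Since $\psi^1_0(w_\beta)\ge\frac12$, the functional $\psi^1_0$ belongs to no $\mathrm N_{D_\nu}(\theta)$. So (4) fails. As $\varphi_{\nu,\lambda}=\mathrm I_{D_\nu}$ for all $\lambda\in\Delta(\nu)$, formula (5) fails as well, with $\varepsilon=0$. ∎

**Remark 3** The construction uses only (18). This condition holds in $\ell_1(\omega_1)$, with the unit vectors and the tail sums. It also holds in $C[0,\omega_1]$, with the functions $\mathbf 1_{[0,\beta]}$ and the point evaluations. By the Hahn–Banach theorem it passes to superspaces. In particular, for uncountable $T$, neither (4) nor (5) is valid for $(\ell_\infty,T)$.

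The next example shows that completeness is also needed in Theorem 3 and Corollary 4. From now on, $\mathbb D:=\{0,1\}^{\mathbb N}$, and $t|n$ denotes the first $n$ coordinates of $t\in\mathbb D$.

**Example 1** Let $X$ be the space of finitely supported signed measures on $\mathbb D$, normed by $\|p\|^2:=\sum_k2^{-k}p(P_k)^2$, where $(P_k)_k$ enumerates the clopen subsets of $\mathbb D$. This is a separable inner product space, and its positive cone $X_+$ is closed. Using the lexicographic order, define for $t\in T:=\mathbb D$

$$h_n(t,p):=p\{s:s|n=t|n\}-p\{s:s|n<t|n\},\qquad f_t:=\mathrm I_{X_+}+\sum_{n\ge1}h_n(t,\cdot)^+.$$

Then $f_t\in\Gamma_0(X)$. For $p\in X_+$, the sequence $h_n(t,p)$ is non-increasing and eventually equals $p\{t\}-p\{s:s<t\}$.

If this number is positive, then $f_t(p)=+\infty$. Otherwise $h_n(t,p)\le0$ for some $n$, and $s\mapsto f_s(p)$ is finite and constant on $\{s:s|n=t|n\}$. Hence (1) holds.

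Taking for $t$ the least atom of a non-zero $p\in X_+$, we see that $\operatorname{dom}f=\{\theta\}$. On the other hand, $f_t(\delta_s)<+\infty$ for all $t\ne s$, so every $D_\nu$ contains some $\delta_s$. Thus the functional $p\mapsto p(\mathbb D)$ belongs to $\mathrm N_{\operatorname{dom}f}(\theta)$ and to no $\mathrm N_{D_\nu}(\theta)$.

We finally determine when the measures in (4) can be avoided.

**Theorem 7** *Let $X$ be a Banach space with property (C), and let $T$ be a non-empty compact Hausdorff space.*

*(a) Formula (6) is valid for $(X,T)$ if and only if $X$ is finite-dimensional or $T$ is scattered.*

*(b) Formula (7) is valid for $(X,T)$ if and only if $X$ is reflexive or $T$ is scattered.*

*Proof* In both formulas, the inclusion "$\supset$" is clear. For the sufficiency parts, fix $u^*\in\mathrm N_{\operatorname{dom}f}(x)$ and put $H:=\{z:\langle u^*,z-x\rangle>0\}$, so that $H\cap\operatorname{dom}f=\emptyset$.

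*Scattered $T$.* In this case $D_\nu=\bigcap_{t\in J}\operatorname{dom}f_t$, where $J$ is the set of atoms of $\nu$. So (4) gives (6). In turn, (6) gives (7), because $\operatorname{dom}(\sum_{t\in J}\lambda_tf_t^+)\subset\bigcap_{t\in J}\operatorname{dom}f_t$.

*Finite-dimensional $X$.* We use a classical Helly argument (cf. [1, 12]). Let $n:=\dim X$, and suppose that any $n+1$ of the sets $H\cap\operatorname{dom}f_t$ have a common point. The sets $\{t:z\in\operatorname{dom}f_t\}$ are open and $T^{n+1}$ is compact, so these common points can all be chosen in a finite set $F\subset H$. By Helly's theorem, the finitely many polytopes $\operatorname{co}(F\cap\operatorname{dom}f_t)$ have a common point. This point lies in $H\cap\operatorname{dom}f$, a contradiction. Hence (6) holds, even with $|J|\le n+1$.

*Reflexive $X$.* The sets

$$B_k:=B(\theta,k)\cap\{z:\langle u^*,z-x\rangle\ge1/k\}$$

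are weakly compact and increase to $H$. So there are non-empty finite sets $J_k\subset T$ with $\max_{t\in J_k}f_t>2^k$ on $B_k$. By (8), there are probability vectors $a^k$ supported in $J_k$ such that

$$\sum_{t\in J_k}a^k_tf_t^+\ge2^k\quad\text{on }B_k\cap\bigcap_{t\in J_k}\operatorname{dom}f_t;$$

if the last set is empty, any $a^k$ will do. On $J:=\bigcup_kJ_k$, choose positive summable weights with $\lambda_t\ge\sum_k2^{-k}a^k_t$. Then $\sum_{t\in J}\lambda_tf_t^+=+\infty$ on $H$, which proves (7).

*Necessity.* Suppose that $T$ is not scattered. Since $T$ maps continuously onto $[0,1]$, there are a closed set $T_0\subset T$ and a continuous surjection $\pi:T_0\to\mathbb D$. Take $\{g_t,\ t\in\mathbb D\}$ and $u^*$ from Lemma 10, using part (i) for assertion (a) and part (ii) for assertion (b). Put

$$f_t:=g_{\pi(t)}\quad(t\in T_0),\qquad f_t:=0\quad(t\notin T_0).$$

Since $T_0$ is closed and the $g_t$'s are non-negative, (1) holds. Moreover, $\operatorname{dom}f=\{\theta\}$, so $u^*\in\mathrm N_{\operatorname{dom}f}(\theta)$. By Lemma 10, at $x=\theta$ the functional $u^*$ does not belong to the right-hand side of (6) in the first case, or of (7) in the second. ∎

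## 5 Concluding Remarks

In the compact setting, and in Banach spaces with property (C), a closed convex set can be excluded from the domain of the supremum by infinite values taken on sets of positive measure, one measure serving for the whole set. This yields the description (4) of the normal cone and the extension (5) of the exact rule for finite maxima.

For $T=[0,1]$, and among spaces with property (C), the results describe three levels. Countable intersections of domains suffice exactly in finite dimensions, countable weighted sums suffice exactly in reflexive spaces, and almost everywhere domains always suffice.

Theorem 6 proves the necessity of property (C) only after passing to $\ell_2(X)$. It characterizes the validity of (4) and (5) in $X$ itself when $X$ is isomorphic to $\ell_2(X)$, and Remark 3 covers several classical spaces. We do not know whether these formulas fail in every Banach space without property (C).

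## Appendix

The first lemma belongs to the stability theory of property (C) developed by Pol [17]. We include a proof in the form needed above.

**Lemma 8** *Let $X$ have property (C).*

*(i) If $I$ is countable and $\mathcal A$ is a $\sigma$-base in $X^I$, then $\bigcap_{A\in\mathcal A}\operatorname{cl}A\ne\emptyset$ for the product topology.*

*(ii) The space $\ell_2(X)$ has property (C).*

*Proof* (i) Let $Q$ be essential, $i\in I$ and $r>0$. The $i$-th projections of the sets $Q\cap A$ form a $\sigma$-base in $X$, so their closures contain a common point $y$. Then $\{a\in Q:\|a_i-y\|\le r\}$ is essential.

Repeat this operation, with $r\to0$ and with each $i\in I$ used infinitely often. We obtain decreasing essential sets $Q_k$ whose projections on each coordinate have diameters tending to zero. All sequences $a^k\in Q_k$ converge to the same point $a$. Choosing $a^k\in Q_k\cap A$ shows that $a\in\operatorname{cl}A$ for each $A\in\mathcal A$.

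(ii) Let $Q$ be essential for a $\sigma$-base in $\ell_2(X)$, and let $r>0$. By (E2), the set $\{a\in Q:\sum_{i>n}\|a_i\|^2\le r^2\}$ is essential for some $n\ge1$. As in (i), we can further confine each of the first $n$ coordinates to a ball of radius $r/n$. This gives an essential subset of $Q$ of diameter at most $4r$. We iterate and conclude as before. ∎

The next lemma combines Pol's separation argument [17] with the choice of an almost minimal radius. Related uncountable families are studied in [7].

**Lemma 9** *Assume that $X$ lacks property (C), and let $0<\delta<1$. There are $z_\alpha\in X$ and $\phi_\alpha\in X^*$, $\alpha<\omega_1$, all of norm at most one, such that*

$$\phi_\alpha(z_\beta)=0\ \text{ if }\beta<\alpha,\qquad\phi_\alpha(z_\beta)\ge1-\delta\ \text{ if }\beta\ge\alpha.$$

*Proof* Fix a $\sigma$-base $\mathcal A$ with $\bigcap_A\operatorname{cl}A=\emptyset$. For an essential set $Q$, put

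$$r(Q):=\inf\{r>0:\ Q\cap B(y,r)\text{ is essential for some }y\in X\}.$$

This number is finite by (E2). If it were always zero, we could construct decreasing essential sets with diameters tending to zero, and their limit would belong to every $\operatorname{cl}A$. So $r(Q)>0$ for some $Q$.

Choose $\rho<r(Q)<R$ with $\rho/R\ge1-\delta$, and $y$ such that $Q':=Q\cap B(y,R)$ is essential. After translating and rescaling all the sets, we may assume that $y=\theta$ and $R=1$.

Every ball of radius $\rho$ misses some set $Q'\cap A$. Let $Y$ be a separable subspace. Using a countable dense subset of $Y$, we find $A\in\mathcal A$ with $\operatorname{dist}(Y,Q'\cap A)\ge\rho$. The separation theorem then gives a functional of norm one which vanishes on $Y$ and is at least $\rho$ on $Q'\cap A$.

We now proceed by recursion. At stage $\alpha$, apply this to $Y:=\operatorname{span}\{z_\beta:\beta<\alpha\}$ to obtain $A_\alpha$ and $\phi_\alpha$. Since $\mathcal A$ is a $\sigma$-base, we may take $A_\alpha\subset\bigcap_{\beta<\alpha}A_\beta$. Then choose any $z_\alpha\in Q'\cap A_\alpha$. ∎

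The last lemma provides the families used in Theorem 7.

**Lemma 10** *In each of the following cases, there are $u^*\in X^*$ and non-negative functions $g_t\in\Gamma_0(X)$, $t\in\mathbb D$, which satisfy (1), $\operatorname{dom}(\sup_tg_t)=\{\theta\}$, and the stated property.*

*(i) If $X$ is infinite-dimensional: for every sequence $(t_j)_j\subset\mathbb D$, there is $z$ with $\langle u^*,z\rangle=1$ and $g_{t_j}(z)<+\infty$ for all $j$.*

*(ii) If $X$ is not reflexive: for every sequence $(t_j)_j\subset\mathbb D$ and all positive summable weights $(\lambda_j)_j$, there is $z$ with $\langle u^*,z\rangle=1$ and $\sum_j\lambda_jg_{t_j}(z)\le1$.*

*Proof* Let $m$ be the Haar probability measure on $\mathbb D$. Let $S$ be the countable tree of all finite sequences $s=(K_1,\dots,K_n)$, $n=|s|\ge0$, of clopen sets with $K_1\supset\dots\supset K_n$ and $m(K_j)\ge\frac12$. In case (i), we also require that each $K_j$ depend only on the first $j$ coordinates. Each level of $S$ is then finite. For $|s|\ge1$, we write $K(s)$ for the last term of $s$.

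A *flow* is a map $p:S\to[0,1]$ whose value at each node is the sum of its values at the immediate successors. Each level then has total mass $r(p):=p(\emptyset)$.

Let $(e_s)_{s\in S}$ be a bounded basic sequence in $X$, indexed by $S$ (see, e.g., [6, Chapter V]). Extend its coordinate functionals to $e_s^*\in X^*$. In case (ii), we choose the sequence so that some $e^*\in X^*$ satisfies $\langle e^*,e_s\rangle=1$ for all $s$. Every non-reflexive Banach space contains such a sequence [14, 21]. Put

$$\Phi(p):=\sum_{s\in S}2^{-|s|}p(s)e_s,\qquad B:=\{\Phi(p):\ p\text{ is a flow}\},\qquad u^*:=e^*_\emptyset.$$

The set $B$ is convex, and $p(s)=2^{|s|}\langle e_s^*,\Phi(p)\rangle$.

*The set $B$ is closed.* In case (i), the flows form a compact set for pointwise convergence and $\Phi$ is continuous on it, so $B$ is compact.

In case (ii), let $\Phi(p_k)\to z$. Then $p_k$ converges pointwise to a map $p$. By Fatou's lemma, the sum of $p$ over the immediate successors of any $s$ is at most $p(s)$. Thus each level has $p$-mass at most $p(\emptyset)$, and $z=\sum_s2^{-|s|}p(s)e_s$. Since

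$$\sum_s2^{-|s|}p(s)=\langle e^*,z\rangle=\lim_k2p_k(\emptyset)=2p(\emptyset),$$

each level has mass exactly $p(\emptyset)$. So none of the preceding inequalities is strict, and $p$ is a flow.

*The functions.* For a flow $p$ and $n\ge1$, put

$$h_n(t,p):=\sum_{|s|=n}p(s)\mathbf 1_{K(s)}(t),\qquad g_t(\Phi(p)):=\sum_{n\ge1}\Big(h_n(t,p)-\frac{r(p)}2+\frac{r(p)}{2n}\Big)^+,$$

and let $g_t:=+\infty$ outside $B$. Each term of the last series is a non-negative lsc convex function of $\Phi(p)\in B$. Hence $g_t\in\Gamma_0(X)$, and $g_t(\theta)=0$.

Fix a flow $p$ with $r:=r(p)>0$. The functions $h_n(\cdot,p)$ are continuous and decrease to a function $h$. If $h(t)\ge r/2$, then $g_t(\Phi(p))=+\infty$, by comparison with the harmonic series. If $h(t)<r/2$, then $h_n(\cdot,p)-r/2+r/(2n)<0$ near $t$ for some $n$. On that neighborhood, the series reduces to a finite sum of continuous functions. This proves (1).

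Moreover, $\int h\,dm=\lim_n\int h_n(\cdot,p)\,dm\ge r/2$, so $h(t)\ge r/2$ for some $t$. Therefore $\operatorname{dom}(\sup_tg_t)=\{\theta\}$.

*The points $z$.* The characteristic function of an infinite branch $(K_n)_n$ of $S$ is a flow. Its image $z$ under $\Phi$ satisfies

$$\langle u^*,z\rangle=1,\qquad g_t(z)\le\sum_{n\ge1}\mathbf 1_{K_n}(t).$$

Given $(t_j)_{j\ge1}$, let $W_j:=\{t:t|(j+1)=t_j|(j+1)\}$, so that $\sum_jm(W_j)=\frac12$.

In case (i), take $K_n:=\mathbb D\setminus\bigcup_{j<n}W_j$. This defines a branch of $S$, and $g_{t_j}(z)\le j$ for all $j$.

In case (ii), choose increasing integers $j_n$ with $\sum_{j>j_n}\lambda_j\le2^{-n}$, and take $K_n:=\mathbb D\setminus\bigcup_{j\le j_n}W_j$. Then

$$\sum_j\lambda_jg_{t_j}(z)\le\sum_{n\ge1}\sum_{j>j_n}\lambda_j\le1.\qquad∎$$
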